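# Fundamental Limits of Estimating Markov Chain Choice Models from Assortments of a Given Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the cost of estimating a Markov chain choice model depends on the size of the offered assortments, a question left open by Gupta and Hsu (2017). Suppose that (i) there are $n$ products, (ii) each is a first choice with probability at least $\alpha\le 1/(2n)$, and (iii) a customer who finds nothing leaves within $H\le\infty$ steps in expectation. With assortments of sizes $k$ and $k+1$, recovering every row of the chain to $\ell_1$ error $\epsilon$ takes
$$\widetilde\Theta\left(\frac{n^4\,\min\{H,\,n/k\}}{k^2\,(n-k)\,\alpha^2\epsilon^2}\right)$$
observed choices. This holds for all $k$ and $H$ when $\epsilon\le n^{-3/2}$, and for all $\epsilon\le 1/20$ when $H$ is bounded or $k\ge0.9n$. Our algorithms run in polynomial time, and their guarantees involve no condition number.

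## 1 Introduction

Discrete choice models describe how a customer selects one item from an assortment. Among them, the Markov chain choice model of Blanchet et al. (2016) has become a standard tool. It contains the multinomial logit model, and it still permits efficient revenue optimization (Feldman and Topaloglu, 2017; Désir et al., 2020).

In this model, a customer arrives wanting a random product. If that product is not offered, she moves to another according to a transition matrix. She continues until she meets an offered product or leaves. The seller sees only where this walk ends, and must infer the transition matrix by varying the assortment.

Two schemes for doing so are known. Blanchet et al. (2016) identify the parameters from assortments of sizes $n-1$ and $n$. Gupta and Hsu (2017) show that sizes $k$ and $k+1$ suffice for any $k\ge2$, and in particular sizes two and three. Both results take exact choice probabilities as input. Gupta and Hsu (2017, Section 5) ask how the *sample complexity* trades off against the assortment size.

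It turns out that neither extreme is a good choice. The table gives the number of samples, in units of $\epsilon^{-2}$ and up to logarithms, when $\alpha=1/(2n)$.

| Assortment sizes | Bounded $H$ | Arbitrary chains |
|---|---|---|
| $2$ and $3$ | $n^5$ | $n^6$ |
| $k$ and $k+1$, with $k\le n/2$ | $n^5/k^2$ | $n^6/k^3$ |
| $k$ and $k+1$, with $k\ge n/2$ | $n^4/(n-k)$ | $n^4/(n-k)$ |
| $n-1$ and $n$ | $n^4$ | $n^4$ |

The best rate, $n^3$, is reached by offering a constant fraction of the products and withholding a constant fraction.

Our contributions are the following.

1. We prove a lower bound for every assortment size and every walk length $H$. It holds against adaptive learners (Theorem 1).
2. We give polynomial-time algorithms that match it up to logarithms (Theorems 3 and 4). When $H$ is large and $k<0.9n$, the upper bound has an additive term independent of $\epsilon$, which is dominated once $\epsilon\le n^{-3/2}$.
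3. We show that non-adaptive learners lose a further factor $n/k$ on arbitrary chains (Theorem 2). Our algorithms need only two rounds of queries.

### 1.1 Related Works

The closest work is Gupta and Hsu (2017), whose linear equations also underlie our estimators. Şimşek and Topaloglu (2018) fit the model by expectation-maximization, and Akcay et al. (2026) study estimation from panel data. Li et al. (2025) estimate the parameters by solving a linear system inside an explore-then-commit policy. For sizes $n-1$ and $n$, our upper bound already follows by plugging empirical frequencies into the formula of Blanchet et al. (2016). We know of no earlier work that determines the dependence on assortment size.

The role of assortment size has been studied for other choice models. For the multinomial logit model, pairs are as useful as larger assortments (Chierichetti et al., 2026). General random utility models need assortments of size about $\sqrt n$ (Chierichetti et al., 2024). Our loss function is the one used for learning a Markov chain from an observed trajectory (Wolfer and Kontorovich, 2021).

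Several of our tools are classical. The lower bounds use the method of Assouad (1983), applied to adaptive designs as in Arias-Castro et al. (2013). Testing many products in one query is the principle of weighing designs (Hotelling, 1944). The trace bound in Lemma 4 is a form of the network theorem of Foster (1949), extended to non-reversible chains by Tetali (1999). We prove it by the usual comparison with the symmetrized chain (see Gaudillière and Landim, 2014). We also use $\ell_1$ row sampling (Talagrand, 1990; Cohen and Peng, 2015).

## 2 Problem Setting

The state space is $V=\{0\}\cup[n]$, where $[n]$ is the set of products and $0$ means no purchase. A model consists of an initial distribution $\lambda$ and a stochastic matrix $\rho$ on $V$, with rows $\rho_i$. Fix $\alpha>0$ and $H\in[2,\infty]$, both known to the learner.

**Assumption 1.** We have $\rho_{00}=1$. Every product $i$ has $\rho_{ii}=0$ and $\lambda_i\ge\alpha$. From every product, the walk reaches $0$ almost surely, in at most $H$ steps in expectation.

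Self-loops do not affect choices, so the zero diagonal is a normalization. Some condition like $\lambda_i\ge\alpha$ is necessary, because the row of a product that is never visited cannot be learned. The case $H=\infty$ puts no quantitative restriction on $\rho$.

Measures are row vectors and functions are column vectors. We write $e_i$ for the point mass at $i$, and $\|X\|$ for the largest $\ell_1$ norm of a row of $X$. For $S\subseteq[n]$, let $\Pi_S(i,j)$ be the probability that the walk from $i$ first enters $S\cup\{0\}$ at $j$, where time zero counts. A *query* offers $S$ and returns an independent draw from
$$x(S):=\lambda\Pi_S .$$
The purchase probability is $h(S):=1-x_0(S)$. Writing $h_j:=h(\{j\})$, we have
$$h(S)\le\sum_{j\in S}h_j,\qquad \sum_{j\in[n]}h_j\le H. \tag{1}$$

Fix $2\le k\le n-1$. A *learner* has a fixed budget of queries, each of size $k$ or $k+1$. It is *non-adaptive* if it selects all queries before seeing any response. For $\epsilon\in(0,1]$, it is *$\epsilon$-accurate* if, for every model satisfying Assumption 1, with probability at least $0.9$ its output obeys
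$$\|\hat\lambda-\lambda\|_1\le\epsilon\quad\text{and}\quad\|\hat\rho-\rho\|\le\epsilon .$$

Throughout, $n$ exceeds an absolute constant, and $c,C$ denote positive absolute constants that may change between lines. We set
$$L:=\ln n,\qquad \kappa:=\min\{k,n-k\},\qquad \Lambda:=\frac{n^4}{k^2(n-k)\alpha^2\epsilon^2}.$$
Note that $\kappa\le 2k(n-k)/n$. The notation $\widetilde O$ hides only a power of $L$.

## 3 Information Theoretical Properties

The learner never sees a transition. We first describe what the endpoints of walks reveal, and then bound how fast they reveal it.

### 3.1 Reduction to Hitting Distributions

After its first visit to a set, a walk continues as a fresh walk from the point it reached. This gives the following identities. The last two appear in Gupta and Hsu (2017).

**Proposition 1.** If $T\subseteq S$, then $\Pi_S\Pi_T=\Pi_T$. If $i$ is a product outside $T$, then
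$$\rho_i\Pi_T=e_i\Pi_T,\qquad x(T\cup\{i\})-x(T)=x_i(T\cup\{i\})\,(e_i-e_i\Pi_T). \tag{2}$$

*Proof.* The first claim is the strong Markov property at the entrance to $S\cup\{0\}$. The second follows by conditioning on the first step. For the third, write $x(T)=x(T\cup\{i\})\Pi_T$, and note that $e_j\Pi_T=e_j$ for $j\in T\cup\{0\}$. ∎

Thus we learn about $\rho_i$ by switching $i$ in and out of the assortment, and watching the sales of the other offered products. A larger assortment has more products to watch, but beyond $n/2$ it has fewer to switch. This leads to the question:

- How many queries are needed at a given assortment size? **(Q)**

**Theorem 1.** Let $\alpha\le1/(2n)$ and $\epsilon\le1/20$. Every $\epsilon$-accurate learner needs at least $c\,\Lambda\min\{H,n/k\}$ queries.

The hard instances hide order $n^2$ signs in the transitions from one half of the products to the other. A query depends on only $O(\kappa k)$ of these signs. Long walks within the second half add noise to each of them.

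*Proof of Theorem 1.* Split the products into a set $J$ of $d=2\lceil n/4\rceil$ *targets* and a set $I$ of *sources*, so that $n/4\le|I|\le n/2$. Match the targets in pairs $\{j,j'\}$. For each source $i$ and each pair, choose a sign $\sigma_{ij}=-\sigma_{ij'}\in\{\pm1\}$. There are at least $n^2/16$ free signs.

Put $\tau=10\epsilon$ and $\gamma=1/(\min\{H,n\}-1)$. A source $i$ moves to target $j$ with probability $\rho_{ij}=(1+\tau\sigma_{ij})/d$. A target moves to $0$ with probability $\gamma$, and otherwise to a uniformly chosen other target. Let $\lambda_0=0$, let $\lambda_i=\alpha$ for sources, and for targets let
$$\lambda_j=\frac{1-|I|\alpha}{d}-\mathbb I_{[k\le n/2]}\,\frac{\alpha\tau}{d}\sum_{i\in I}\sigma_{ij}.$$
Then $\lambda_j\ge1/(2d)\ge\alpha$. The expected absorption time is at most $1+1/\gamma\le H$, so Assumption 1 holds.

**Step 1: the effect of one sign on one query.** Fix a query $S$ and let $u=|S\cap J|\le2k$. The probability that a customer enters $J$ at $j$ is
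$$f_j=\lambda_j+\alpha\sum_{i\in I\setminus S}\rho_{ij}\ \ge\ \frac1{2d}.$$
If $k\le n/2$, the vector $f$ depends only on the signs of offered sources. If $k>n/2$, it depends only on the signs of withheld sources. Call these sources *active*. There are at most $2\kappa$ of them.

Flipping a sign of an active source moves mass $\Delta=2\alpha\tau/d$ between $f_j$ and $f_{j'}$. A walk from a withheld target ends at any given offered target with probability
$$\beta=\frac{1-\gamma}{\gamma(d-1)+(1-\gamma)u}.$$
With $f_{\rm out}=\sum_{j\in J\setminus S}f_j$, we get $x_j(S)=f_j+\beta f_{\rm out}$ for offered targets, and $x_0(S)=(1-u\beta)f_{\rm out}$. Offered sources have probability $\alpha$. Every offered target has probability at least
$$\underline x:=\frac{1+\beta(d-u)}{2d}\ \ge\ \frac{1}{2d\,(\gamma+u/(d-1))}.$$

We bound the KL-divergence caused by the flip by the $\chi^2$-divergence.

- If neither $j$ nor $j'$ is offered, it is zero.
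- If both are offered, it is at most $2\Delta^2/\underline x$.
- If exactly one is offered, then $f_{\rm out}\ge(d-u)/(2d)\ge\underline x/2$. Since $u\beta\le1$, it is at most
$$\Delta^2\left(\frac{(1-\beta)^2+(u-1)\beta^2}{\underline x}+\frac{1-u\beta}{f_{\rm out}}\right)\le\frac{4\Delta^2}{\underline x}.$$

So at most $4\kappa k$ signs affect the query, and each causes divergence at most $C\alpha^2\epsilon^2/(n\min\{H,n/k\})$.

**Step 2: the chain rule.** Let the budget be $N$. Let $\overline D$ be the KL-divergence between the laws of the transcript before and after one flip, averaged over a uniform $\sigma$ and a uniform choice of the flipped sign. Step 1 holds for every query, so the chain rule gives
$$\overline D\le\frac{CN\kappa k\,\alpha^2\epsilon^2}{n^3\min\{H,n/k\}}\le\frac{CN}{\Lambda\min\{H,n/k\}}. \tag{3}$$

**Step 3: an accurate learner recovers most signs.** Guess $\sigma_{ij}$ by the sign of $\hat\rho_{ij}-\hat\rho_{ij'}$. Each wrong guess contributes at least $2\tau/d$ to $\|\hat\rho_i-\rho_i\|_1$. When the learner succeeds, at most a fraction $\epsilon/\tau=1/10$ of the guesses are wrong. The expected fraction is therefore at most $1/5$.

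By the two-point testing bound, this expected fraction is at least $(1-\overline{TV})/2$, where $\overline{TV}$ is the corresponding average total variation distance. Hence $\overline{TV}\ge3/5$. The inequalities of Pinsker and Jensen give $\overline D\ge18/25$, and (3) finishes the proof. ∎

When $k\le n/2$, the proof uses only $|S|\le k+1$. Allowing smaller assortments therefore does not help a seller with limited display space.

A stronger bound holds for learners that fix their queries in advance.

**Theorem 2.** Let $\alpha\le1/(2n)$, $\epsilon\le1/20$ and $H=\infty$. Every non-adaptive $\epsilon$-accurate learner needs at least $c\,\Lambda\,(n/k)^2$ queries.

The proof also hides the matching of the targets. It is given in Appendix A.

## 4 Algorithms for Estimating Markov Chain Choice Models

Both algorithms estimate $\Pi_T$ for a list of sets $T$, and then solve the equations $\rho_i\Pi_T=e_i\Pi_T$. They differ in how the list is chosen. We begin with the two shared steps.

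**Estimating one hitting matrix.** Let $v(T)$ be the largest, over starting states, expected number of distinct products visited strictly before entering $T\cup\{0\}$. For $|T|\le k$, define the *slack* $m=k-|T|$. We call $T$ *admissible* if
$$m\,v(T)\le(n-k)/2 .$$
Since $v(T)\ge1$, an admissible set has $2m\le n-|T|$.

A *sweep* on $T$ arranges the products outside $T$ in uniformly random order and makes the following queries.

- Cover the positions by $\lceil(n-|T|)/(m+1)\rceil$ fixed windows of length $m+1$. Offer $T$ together with each window.
- Offer $T$ together with positions $1,\dots,m$, and then together with positions $m+1,\dots,2m$.

All queries have size $k+1$ or $k$, and there are at most $(n-k)/(m+1)+4$ of them.

For each product $i\notin T$, let $Y_i^+$ be the response to the first window containing $i$. Let $Y_i^-$ be the response to the first size-$k$ query that omits $i$. After $M$ independent sweeps, let $\hat D$ be the matrix whose row $i$ is the average of $e_{Y_i^+}-e_{Y_i^-}$. Define $\hat\Pi_T$ by
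$$\hat D\,\hat\Pi_T=0,\qquad e_j\hat\Pi_T=e_j\quad\text{for } j\in T\cup\{0\}. \tag{4}$$
Finally, let $\hat x(T)=\bar y\,\hat\Pi_T$, where $\bar y$ is the empirical law of $Y_{i_0}^-$ for one fixed product $i_0\notin T$.

**Lemma 1.** Let $T$ be admissible and $M\ge C_0nL/\alpha^2$, for a suitable absolute constant $C_0$. With probability at least $1-n^{-7}$, the system (4) has a unique solution, and
$$\max\big\{\|\hat\Pi_T-\Pi_T\|,\ \|\hat x(T)-x(T)\|_1\big\}\le\eta_T:=\frac C\alpha\sqrt{\frac{k\,(h(T)+k/n)\,L}{M}} .$$
On the same event, each entry of $\hat\Pi_T$ and $\hat x(T)$ has error at most $(C/\alpha)\sqrt{L/M}$.

*Proof.* Let $D=\mathbb E\hat D$. Fix a product $i\notin T$, and let $A$ be a uniform $m$-subset of $[n]\setminus(T\cup\{i\})$. By symmetry, $Y_i^+$ has law $\mathbb E_A\,x(T\cup A\cup\{i\})$ and $Y_i^-$ has law $\mathbb E_A\,x(T\cup A)$. By (2),
$$D_i=\mathbb E_A\big[x_i(T\cup A\cup\{i\})\,(e_i-e_i\Pi_{T\cup A})\big].$$

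If $m\ge1$, any given product lies in $A$ with probability at most $m/(n-k)$. So the walk from $i$ meets $A$ before $T\cup\{0\}$ with probability at most $mv(T)/(n-k)\le1/2$. For $m=0$ this probability is zero.

Let $X$ be any nonzero matrix whose rows in $T\cup\{0\}$ vanish, and let $i$ index its row of largest norm. Since $x_i(T\cup A\cup\{i\})\ge\alpha$,
$$\|D_iX\|_1\ge\mathbb E_A\big[x_i(T\cup A\cup\{i\})\,(1-\Pi_{T\cup A}(i,A))\big]\,\|X\|\ge\frac\alpha2\|X\|. \tag{5}$$

By Bernstein's inequality, an average of $M$ i.i.d. variables in $[0,1]$ with mean $z$ has error at most $C(\sqrt{zL/M}+L/M)$, except with probability $n^{-10}$. Apply this to the $O(n^2)$ variables $\mathbb I_{[Y_i^\pm=j]}$ and $\Pi_T(Y_i^\pm,j)$.

The first family gives $\|\hat D-D\|\le C(\sqrt{nL/M}+nL/M)\le\alpha/4$. By (5), $\|\hat DX\|\ge\frac\alpha4\|X\|$ for all $X$ as above. Hence the square system (4) is nonsingular. Taking $X=\hat\Pi_T-\Pi_T$ gives
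$$\|\hat\Pi_T-\Pi_T\|\le\frac4\alpha\|\hat D\,\Pi_T\|.$$

In the second family, $\Pi_T(Y_i^\pm,j)$ has mean $x_j(T)$ by Proposition 1. By Cauchy–Schwarz, the errors over $j\in T$ sum to at most $C(\sqrt{kh(T)L/M}+kL/M)$. The error at $j=0$ is at most this sum. Thus $\|\hat D\Pi_T\|$ and $\|\bar y\Pi_T-x(T)\|_1$ obey the same bound, up to a constant. Since $M\ge nL$, we have $kL/M\le\sqrt{k^2L/(nM)}$, which proves the main claim.

For the entrywise claim, take $X$ to be a single column of $\hat\Pi_T-\Pi_T$. ∎

**From hitting matrices to parameters.** For a list $\mathcal T$ of sets, let $\mathcal T_i$ consist of the members that omit $i$.

**Definition 1.** A list $\mathcal T$ is *$B$-norming* if, for every product $i$ and every $\nu\in\mathbb R^V$ with $\nu_i=0$ and $\sum_j\nu_j=0$,
$$\|\nu\|_1\le B\sum_{T\in\mathcal T_i}\|\nu\Pi_T\|_1 .$$

The procedure FIT solves, for each product $i$, the linear program
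$$\min\Big\{\sum_{T\in\mathcal T_i}\|p\hat\Pi_T-y_T\|_1:\ p\text{ is a distribution on }V,\ p_i=0\Big\}.$$
Taking $y_T=e_i\hat\Pi_T$ defines $\hat\rho_i$. Taking $y_T=\hat x(T)$ defines a vector $\hat\lambda^{(i)}$. FIT then sets $\hat\rho_0=e_0$ and solves
$$\hat\lambda=\frac1n\sum_i\hat\lambda^{(i)}+\frac1n\hat\lambda(\mathrm{Id}-\hat\rho). \tag{6}$$
The solution is unique because $\|\mathrm{Id}-\hat\rho\|\le2<n$.

**Lemma 2.** Suppose that $\mathcal T$ is $B$-norming and the bounds of Lemma 1 hold for all its members. Then both $\|\hat\rho-\rho\|$ and $\|\hat\lambda-\lambda\|_1$ are at most $8B\max_i\sum_{T\in\mathcal T_i}\eta_T$.

*Proof.* Put $\lambda^{(i)}=\lambda+\lambda_i(\rho_i-e_i)$. Let $p$ be $\rho_i$ in the first program and $\lambda^{(i)}$ in the second. Then $p$ is feasible, and (2) gives $\|p\Pi_T-y_T\|_1\le\eta_T$ for $T\in\mathcal T_i$.

The objective at $p$ is at most $2\sum_{\mathcal T_i}\eta_T$. So the minimizer $\hat p$ satisfies $\sum_{\mathcal T_i}\|(\hat p-p)\Pi_T\|_1\le4\sum_{\mathcal T_i}\eta_T$. By Definition 1, $\|\hat p-p\|_1\le\epsilon':=4B\max_i\sum_{\mathcal T_i}\eta_T$.

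The true quantities also satisfy (6). Subtracting gives $(1-2/n)\|\hat\lambda-\lambda\|_1\le(1+1/n)\epsilon'$, so $\|\hat\lambda-\lambda\|_1\le2\epsilon'$. ∎

In what follows, an algorithm stops with an arbitrary output if one of its steps cannot be carried out. This happens only on failure events that we account for.

### 4.1 A Non-Adaptive Algorithm for Short Walks or Large Assortments

Set $s:=\lfloor\kappa/(800L)\rfloor$. A sweep on a set of slack at least $s$ costs at most
$$\frac{n-k}{s+1}+4\le\frac{CLn}{k}\quad\text{queries}. \tag{7}$$
For $1\le t\le n-1$, a *random $t$-list* consists of $\lceil C_1Ln^2/(t(n-t))\rceil$ independent uniform $t$-subsets of $[n]$, where $C_1$ is a large constant. The next lemma is proved in Appendix B.1.

**Lemma 3.** Each of the following holds with probability at least $1-n^{-7}$.

(i) If $R$ is a uniform $r$-subset of $[n]$ with $k-5s\le r\le k$, then every $T\supseteq R$ with $|T|\le k$ is admissible.

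(ii) In a random $t$-list, for all products $i\ne j$, between $1$ and $CL$ members omit $i$ and contain $j$.

(iii) If $t\ge0.8n$, a random $t$-list is $3$-norming.

> **Algorithm 1**
> 1. Draw a random $(k-s)$-list $\mathcal T$.
> 2. Run $M$ sweeps on each member.
> 3. Return the output of FIT.

**Theorem 3.** For every $\epsilon\in(0,1]$ and a suitable $M$, Algorithm 1 is $\epsilon$-accurate with $\widetilde O(H^3\Lambda)$ queries. If $k\ge0.9n$, then $\widetilde O(\Lambda)$ queries suffice, even for $H=\infty$.

*Proof.* The list has $O(Ln)$ members. So with probability at least $0.9$, the events of Lemmas 1 and 3 all hold. By (7), the number of queries is at most
$$CL^2M\,\frac{n^3}{k^2(n-k)}. \tag{8}$$
Lemma 3(ii) and (1) give $|\mathcal T_i|\le CLn/k$ and $\sum_{\mathcal T_i}h(T)\le CLH$.

We claim that $\mathcal T$ is $8H$-norming. Let $G(l,j)$ be the expected number of visits to product $j$ from state $l$, so that $\|G\|\le H$. Take $i$ and $\nu$ as in Definition 1, and set $u=\nu G$.

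For $j\in T$, the strong Markov property gives $G(\cdot,j)=\Pi_TG(\cdot,j)$. Hence $\sum_{j\in T}|u_j|\le H\|\nu\Pi_T\|_1$. Also, $\nu_j=u_j-\sum_{l\in[n]}u_l\rho_{lj}$ for every product $j$. The case $j=i$ shows that $|u_i|\le\sum_{j\ne i}|u_j|$. Since $\nu$ sums to zero and $\mathcal T_i$ covers $[n]\setminus\{i\}$,
$$\|\nu\|_1\le2\sum_{j\in[n]}|\nu_j|\le4\|u\|_1\le8\sum_{j\ne i}|u_j|\le8H\sum_{T\in\mathcal T_i}\|\nu\Pi_T\|_1 .$$

By Cauchy–Schwarz, $\sum_{\mathcal T_i}\eta_T\le(C/\alpha)\sqrt{nHL^3/M}$. By Lemma 2, it suffices to take $M=CH^3nL^3/(\alpha\epsilon)^2$, and (8) gives the first bound.

If $k\ge0.9n$, the list is $3$-norming by Lemma 3(iii), and $\sum_{\mathcal T_i}h(T)\le|\mathcal T_i|\le CL$. Then $M=CnL^3/(\alpha\epsilon)^2$ suffices. ∎

### 4.2 A Two-Round Algorithm for Arbitrary Chains

Now let $k<0.9n$. By Theorem 2, a list chosen in advance cannot be optimal in general. Our first round finds $\widetilde O(n)$ pairs of products that should be offered together. Our second round tests many of these pairs in each assortment.

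> **Algorithm 2**
> 1. Draw a random $\lceil0.95n\rceil$-list $\mathcal U$. Carry out steps 2–4 for every $U\in\mathcal U$.
> 2. *(First round.)* Draw a uniform subset $R\subseteq U$ of size $k-5s$, or of size $k-2$ if $s=0$. Put $W=U\setminus R$. Run $CLn^2/\alpha^2$ sweeps on $R\cup\{g,j\}$ for all distinct $g,j\in W$.
> 3. From these estimates, compute the list $F$ of pairs described in Lemma 5.
> 4. If $s=0$, form the set $R\cup a$ for each pair $a\in F$. Otherwise, let $Q=\lceil12L|F|/s\rceil$ and draw $F_0,F_1,\dots,F_Q$, each consisting of $s$ independent uniform entries of $F$. Let $R'$ be $R$ together with the products in $F_0$. For $1\le l\le Q$, form the set $T_l$ consisting of $R'$ and the products in $F_l$.
> 5. *(Second round.)* Let $\mathcal T$ list all sets formed in step 4. Run $M$ sweeps on each, and return the output of FIT.

When $H\le n/(20k)$, steps 2 and 3 are modified as described in Appendix B.3.

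**Theorem 4.** Let $k<0.9n$, $H\in[2,\infty]$ and $\epsilon\in(0,1]$. For a suitable $M$, Algorithm 2 is $\epsilon$-accurate with
$$\widetilde O\Big(\Lambda\min\{H,n/k\}+\frac{n^5}{k\alpha^2}\Big)$$
queries.

The second term is at most $\Lambda$ when $\epsilon\le n^{-3/2}$. Together with Theorems 1 and 3, this answers **(Q)**. Both algorithms take time polynomial in $n$ and the number of queries.

#### 4.2.1 Analysis of Algorithm 2

Fix $U$, $R$ and $W$. For an ordered pair $a=(g,j)$ of distinct elements of $W$, define the function
$$\chi_a:=\Pi_{R\cup\{g,j\}}(\cdot,g).$$
It is the probability of reaching $g$ before $R\cup\{0,j\}$. We first show that these functions generate the coordinate functions on $W$ with small coefficients, whatever the chain.

**Lemma 4.** There are numbers $c_{ja}$ with $\sum_{j,a}|c_{ja}|\le4n$ such that
$$\sum_ac_{ja}\chi_a(i)=\mathbb I_{[i=j]}\quad\text{for all } i,j\in W.$$

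*Proof.* Kill the walk when it enters $R\cup\{0\}$, and record only its visits to $W$. This gives a transient substochastic matrix $P$ on $W$, with the same hitting probabilities as the killed walk.

Let $q_j(i)$ be the probability that the $P$-walk from $i$ reaches $j$. For $g\ne j$, let $b_{gj}$ be the probability that the $P$-walk from $g$ reaches $j$ and is at $g$ just before first doing so. Decompose $q_j$ according to the state preceding the first visit to $j$, and apply the strong Markov property at the first visit to that state. This gives, on $W$,
$$\mathbb I_{[\,\cdot\,=j]}=q_j-\sum_{g\ne j}b_{gj}\,\chi_{(g,j)}. \tag{9}$$
For any $g\ne j$ we also have
$$q_j=\chi_{(j,g)}+q_j(g)\,\chi_{(g,j)}. \tag{10}$$
It therefore suffices to prove
$$\sum_{g\ne j}b_{gj}\le2|W|, \tag{11}$$
where the sum is over all ordered pairs.

Let $\mu=\mathbf 1^\top(\mathrm{Id}-P)^{-1}$, which is positive. Let $E$ be the symmetric matrix of the quadratic form $\sum_g\mu_gz_g\,(z-Pz)_g$. Using $\mu P=\mu-\mathbf 1^\top$,
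$$z^\top Ez=\frac12\sum_{g,j}\mu_gP_{gj}(z_g-z_j)^2+\frac12\sum_g\big(1+\mu_g(1-(P\mathbf 1)_g)\big)z_g^2 .$$
So $E$ is positive definite. Writing $d_{gj}=(e_g-e_j)^\top$, we also get $\sum_{g,j}\mu_gP_{gj}\,d_{gj}d_{gj}^\top\preceq2E$.

Fix $g\ne j$, and let $z_i$ be the expected number of visits to $g$ before reaching $j$, starting from $i$. Then $b_{gj}=z_gP_{gj}$ and $z_j=0$. Moreover $(z-Pz)_i=\mathbb I_{[i=g]}$ for $i\ne j$, so $z^\top Ez=\mu_gz_g$. By Cauchy–Schwarz,
$$z_g^2=(d_{gj}^\top z)^2\le\mu_gz_g\cdot d_{gj}^\top E^{-1}d_{gj}.$$
Thus $b_{gj}\le\mu_gP_{gj}\,d_{gj}^\top E^{-1}d_{gj}$. Summing gives $\sum b_{gj}\le\operatorname{tr}(E^{-1}\cdot2E)=2|W|$. ∎

Lemma 4 may involve order $n^2$ pairs, and its coefficients are unknown. The next lemma, proved in Appendix B.2, removes both difficulties. Put $\delta=1/(200n)$.

**Lemma 5.** Suppose every $\chi_a$ is known to entrywise error $\delta$. A polynomial-time procedure returns a list $F$ of $\widetilde O(n)$ pairs, with repetitions allowed, such that with probability at least $1-n^{-10}$,
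$$\|\xi\|_1\le4\sum_{a\in F}|\xi\chi_a|\quad\text{for every }\xi\text{ supported on }W. \tag{12}$$

It remains to show that one assortment can test $s$ pairs without losing a factor $s$. This is the purpose of $R'$. A walk tends to enter $R'$ before it meets more than a few of the tested pairs, so the pairs interfere little.

**Lemma 6.** Suppose (12) holds. With probability at least $1-n^{-6}$, the list $\mathcal T^U$ formed from $U$ in step 4 satisfies
$$\|\nu\Pi_U\|_1\le CL\sum_{T\in\mathcal T^U}\|\nu\Pi_T\|_1\quad\text{for every }\nu\in\mathbb R^V .$$

*Proof.* If $s=0$, put $R'=R$, let the groups $F_l$ be the single entries of $F$, and let $T_l$ be the corresponding sets. In both cases define
$$\psi_a=\chi_a-\Pi_{R'}\chi_a .$$
Then $|\psi_a|\le1$, and $\psi_a$ vanishes on $R'\cup\{0\}$. By Proposition 1, $\Pi_S\psi_a=\psi_a$ whenever $S\supseteq R'\cup a$. Taking $S=R'\cup a$ shows that $|\psi_a(i)|$ is at most the probability that the walk from $i$ meets $a$ strictly before $R'\cup\{0\}$.

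We claim that, with the stated probability, every entry of $F$ occurs in some $F_l$ with $l\ge1$, and
$$\sum_{a\in F_l}|\psi_a(i)|\le30L\quad\text{for all } i\in V\text{ and } l\ge1. \tag{13}$$
This is immediate for $s=0$. For $s\ge1$, a given entry is missed with probability at most $n^{-12}$.

To prove (13), fix $l$ and a trajectory. Let $Z$ count the entries of $F_l$ that the trajectory meets strictly before $R'\cup\{0\}$. Order the $2s$ entries of $F_0$ and $F_l$ by first meeting time, breaking ties at random. If $Z\ge z$, the first $z$ entries all belong to $F_l$. By exchangeability, this has probability at most $2^{-z}$. Lemma 7 in Appendix B.1 and a union bound over $i$ and $l$ now give (13).

Given $\nu$, put $\xi=\nu\Pi_U-\nu\Pi_{R'}$, and let $\xi_W$ be its part on $W$. Proposition 1 gives $\xi\Pi_R=0$. So the part of $\xi$ on $R\cup\{0\}$ equals $-\xi_W\Pi_R$, and $\|\xi\|_1\le2\|\xi_W\|_1$.

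Since $\chi_a$ vanishes on $R\cup\{0\}$ and $\Pi_U\chi_a=\chi_a$, every $a\in F_l$ satisfies
$$\xi_W\chi_a=\xi\chi_a=\nu\psi_a=(\nu\Pi_{T_l})\,\psi_a .$$
By (12) and (13),
$$\|\xi\|_1\le8\sum_{l\ge1}\sum_{a\in F_l}|(\nu\Pi_{T_l})\psi_a|\le240L\sum_{l\ge1}\|\nu\Pi_{T_l}\|_1 .$$
Finally, $\|\nu\Pi_{R'}\|_1=\|\nu\Pi_{T_1}\Pi_{R'}\|_1\le\|\nu\Pi_{T_1}\|_1$. Adding the two bounds proves the lemma. ∎

*Proof of Theorem 4.* We prove the bound with $n/k$ in place of $\min\{H,n/k\}$. This suffices when $H>n/(20k)$. Smaller $H$ is treated in Appendix B.3.

The list $\mathcal U$ has $O(L)$ members, and each $R$ is marginally uniform among subsets of $[n]$ of its size. If $s\ge1$, every set on which we run sweeps is admissible by Lemma 3(i). If $s=0$, every such set has size $k$ and is admissible automatically. All slacks are at least $s$. The algorithm involves $\widetilde O(n^2)$ sets, so with probability at least $0.99$ all events used below hold.

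By Lemma 1, the first round estimates every $\chi_a$ to entrywise error $\delta$. By (7), it costs $\widetilde O(n^2\cdot n^2\alpha^{-2}\cdot n/k)=\widetilde O(n^5/(k\alpha^2))$ queries.

Every member of $\mathcal T^U$ is a subset of $U$, so it omits $i$ whenever $U$ does. By Lemmas 3(iii) and 6, $\mathcal T$ is $CL$-norming.

Since $\kappa\ge k/9$, we have $s+1\ge ck/L$, and hence $|\mathcal T|=\widetilde O(n/k)$. By Lemmas 1 and 2, the error is
$$\widetilde O\Big(\frac nk\cdot\frac1\alpha\sqrt{\frac kM}\Big).$$
This is at most $\epsilon$ for a suitable $M=\widetilde O(n^2/(k\alpha^2\epsilon^2))$, which also meets the requirement of Lemma 1. By (7), the second round costs $\widetilde O((n/k)^2M)=\widetilde O(\Lambda\,n/k)$ queries. ∎

## 5 Conclusion

We have characterized, up to logarithms, the trade-off between assortment size and sample size in estimating a Markov chain choice model. Intermediate assortments are polynomially better than both very small and nearly complete ones. For arbitrary chains, small assortments overtake the all-but-one scheme only beyond size about $n^{2/3}$. We do not know whether the additive term in Theorem 4 can be removed.

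## A Proof Details of Theorem 2

Use the sources, signs and initial distribution from Theorem 1, but draw the matching of the targets uniformly at random. A target now moves as follows:

- to its partner, with probability $1-\zeta$;
- to a uniform member of the other pairs, with probability $\zeta-\zeta^2$;
- to $0$, with probability $\zeta^2$.

**Step 1: pass to the limit $\zeta\to0$.** A query containing no target does not depend on the signs. Consider a query that meets $u'\ge1$ pairs, where $u'\le k+1$.

In the limit, a walk from a withheld target with an offered partner ends at that partner. A walk from a wholly withheld pair enters the $u'$ pairs at a uniformly distributed member. So all response distributions converge.

The source rows do not depend on $\zeta$, and the budget $N$ is finite. The learner therefore still estimates these rows to error $\epsilon$, with probability at least $0.9$, under the limiting distributions.

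**Step 2: bound the divergence.** A flip preserves $f_j+f_{j'}$. In the limit, it has an effect only if its source is active and both $j$ and $j'$ are offered. It then moves mass $\Delta$ between these two responses. Each has probability at least
$$\frac1{2d}\Big(1+\frac{d-2u'}{2u'}\Big)\ge\frac1{4(k+1)},$$
so the divergence is at most $8(k+1)\Delta^2$.

The queries are independent of the matching. Hence each contains, in expectation, at most $(k+1)^2/(2(d-1))$ whole pairs. Averaging also over the matching,
$$\overline D\le\frac{CN\kappa k^3\alpha^2\epsilon^2}{n^5}\le\frac{CN}{\Lambda\,(n/k)^2}.$$

**Step 3: conclude.** For each matching, Step 3 of the proof of Theorem 1 gives $\overline D\ge18/25$. ∎

## B Proof Details for Section 4

### B.1 Additional Properties

**Lemma 7.** Let $Z$ be a nonnegative integer-valued function of a trajectory and an independent random design. Suppose that, for each fixed trajectory, $\Pr(Z\ge z)\le e^{-z/\theta}$ for all integers $z\ge0$. Then, with probability at least $1-2n^{-10}$ over the design, the mean of $Z$ over trajectories is at most $20\theta L$.

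*Proof.* For each trajectory, $Z$ is stochastically dominated by an exponential variable of mean $\theta$. So $\mathbb E\,e^{Z/(2\theta)}\le2$. By Jensen's inequality, the mean $\bar Z$ over trajectories also satisfies $\mathbb E\,e^{\bar Z/(2\theta)}\le2$. Apply Markov's inequality. ∎

*Proof of Lemma 3.* (i) The first $z$ distinct products of a fixed trajectory all avoid $R$ with probability at most $e^{-zr/n}$. Lemma 7 and a union bound over starting states give $v(R)\le20Ln/r\le40Ln/k$. A set $T\supseteq R$ has slack at most $5s$ and $v(T)\le v(R)$. Hence
$$m\,v(T)\le\frac{200sLn}{k}\le\frac{\kappa n}{4k}\le\frac{n-k}2 .$$

(ii) The count is binomial with success probability $t(n-t)/(n(n-1))$. Its mean lies between $C_1L$ and $2C_1L+1$. Apply Chernoff's bounds and a union bound.

(iii) By Chernoff's bound, at least $C_1L/2$ members omit $i$. Given which members these are, each contains $j$ independently with probability $t/(n-1)\ge0.8$. By Hoeffding's inequality and a union bound, at least two thirds of $\mathcal T_i$ contain $j$, for all $i\ne j$.

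The triangle inequality gives
$$\|\nu\Pi_T\|_1\ge\sum_{j\in T\cup\{0\}}|\nu_j|-\sum_{j\in[n]\setminus T}|\nu_j| .$$
If $\nu_i=0$, summing over $\mathcal T_i$ gives at least $|\mathcal T_i|\,\|\nu\|_1/3\ge\|\nu\|_1/3$. ∎

### B.2 Proof of Lemma 5

We use the following published result.

**Theorem (Talagrand, 1990; Cohen and Peng, 2015).** Given finitely many vectors $y_a\in\mathbb R^d$ with $d\ge2$, a randomized polynomial-time algorithm returns weights $u_a\ge0$, at most $Cd\ln d$ of them nonzero. With probability at least $1/2$, for all $z\in\mathbb R^d$,
$$\tfrac12\sum_a|\langle y_a,z\rangle|\le\sum_au_a|\langle y_a,z\rangle|\le\tfrac32\sum_a|\langle y_a,z\rangle| .$$

Let $\hat\chi_a$ be the given estimates. By linear programming, find numbers $c_{ja}$ with
$$\sum_{j,a}|c_{ja}|\le4n,\qquad\max_{i\in W}\sum_{j\in W}\Big|\mathbb I_{[i=j]}-\sum_ac_{ja}\hat\chi_a(i)\Big|\le4n\delta. \tag{14}$$
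The coefficients of Lemma 4 are feasible. Put $w_a=\sum_j|c_{ja}|$. Every $\xi$ supported on $W$ satisfies
$$\|\xi\|_1\le\sum_aw_a|\xi\hat\chi_a|+4n\delta\|\xi\|_1 .$$

Apply the theorem to the vectors $w_a(\hat\chi_a|_W,1)$, and set $w_a'=u_aw_a$. In a successful run, the last coordinate gives $\sum_aw'_a\le\frac32\sum_aw_a\le6n$. The other coordinates give
$$\|\xi\|_1\le2\sum_aw_a'|\xi\hat\chi_a|+4n\delta\|\xi\|_1\le2\sum_aw_a'|\xi\chi_a|+16n\delta\|\xi\|_1 .$$
Since $16n\delta\le1/2$, we obtain $\|\xi\|_1\le4\sum_aw'_a|\xi\chi_a|$.

Make $\lceil15L\rceil$ independent runs, and discard those with $\sum_aw_a'>\frac32\sum_aw_a$. For each remaining run, add $\lceil w_a'\rceil$ copies of each $a$ to $F$. Then $|F|\le CnL^2$. Inequality (12) holds if some run succeeds, which has probability at least $1-n^{-10}$. ∎

### B.3 Proof of Theorem 4 for $H\le n/(20k)$

Here the goal is a list $\mathcal T$ with small total purchase probability. Every set of at most $k$ products is now admissible, because $k\,v(T)\le kH\le(n-k)/2$.

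**The first round.** In step 2, take $R=\varnothing$, so that $W=U$. Run sweeps on the singletons of $W$ as well as on the pairs. For a singleton $a=(j)$, put $\chi_a=q_j=\Pi_{\{j\}}(\cdot,j)$. The order of the cost is unchanged.

By Lemma 1, we also obtain each $h_j$ to error $\delta$. Put $\omega_j=\hat h_j+2/n$, so that
$$h_j+1/n\le\omega_j\le h_j+3/n,\qquad\sum_{j\in W}\omega_j\le H+3 .$$
Let $\omega_a$ be the largest $\omega_j$ over the products of $a$. Call a pair *balanced* if its two values of $\omega$ are within a factor $3$.

**A representation by singletons and balanced pairs.** Start from (9). The strong Markov property gives $q_g(j)h_j\le h_g$. If $q_g(j)q_j(g)>1/2$, then $h_g$ and $h_j$ are within a factor $2$, so the pair $(g,j)$ is balanced. Otherwise, use (10) to substitute
$$\chi_{(g,j)}=\frac{q_g-q_g(j)\,q_j}{1-q_g(j)q_j(g)} .$$
In either case, $\chi_{(g,j)}$ is represented with total absolute coefficient at most $4$. Weighted by $\omega$, the total is at most $8\omega_g$, since $q_g(j)\omega_j\le3\omega_g$.

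In the proof of Lemma 4, $b_{gj}=z_gP_{gj}$ with $z_g\le G(g,g)$. So $\sum_jb_{gj}\le G(g,g)$. Also $\sum_gh_gG(g,g)\le\|\lambda G\|_1\le H$. With (11), this gives $\sum_{g\ne j}b_{gj}\omega_g\le H+6$.

The resulting weights $w_a=\sum_j|c_{ja}|$ therefore satisfy
$$\sum_aw_a\le9n,\qquad\sum_aw_a\omega_a\le(H+3)+8(H+6)\le35H. \tag{15}$$
In step 3, solve (14) over singletons and balanced pairs, with $9n$ in place of $4n$ and with the second constraint of (15) added. We have just shown that this program is feasible. Any solution satisfies, for $\xi$ supported on $W$,
$$\|\xi\|_1\le\sum_aw_a|\xi\chi_a|+18n\delta\|\xi\|_1. \tag{16}$$

**Sampling by levels.** Put $a$ in level $p$ if $2^{-p-1}<\omega_a\le2^{-p}$. There are $O(L)$ levels. All products used at level $p$ lie in
$$W_p=\{j\in W:\omega_j>2^{-p}/6\},\qquad\text{where } |W_p|\le\min\{n,\ CH2^p\}.$$
Apply the sampling procedure of Appendix B.2 to each level separately, using the vectors $w_a(\hat\chi_a|_{W_p},1)$. Let $F$ collect the results.

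At level $p$ we have $\xi\chi_a=\xi'\chi_a$, where $\xi'$ is the part of $\xi\Pi_{W_p}$ on $W_p$. Note that $\|\xi'\|_1\le\|\xi\|_1$. Applying the sampling guarantee to $\xi'$, a successful run gives
$$\sum_aw_a|\xi\chi_a|\le2\sum_aw_a'|\xi\chi_a|+4\delta\|\xi\|_1\sum_aw_a ,$$
with all sums over level $p$. Sum over levels and use (15) and (16). Since $54n\delta\le1/2$, inequality (12) holds, with probability at least $1-n^{-9}$.

Each retained run adds at most $\frac32\sum_aw_a+C|W_p|L$ entries, each with $\omega_a\le2^{-p}$. By (15) and the bound on $|W_p|$,
$$|F|=\widetilde O(n),\qquad\sum_{a\in F}\omega_a=\widetilde O(H).$$

**The second round.** Steps 4 and 5 are unchanged, and the proof of Lemma 6 applies equally to singletons. So $\mathcal T$ is again $CL$-norming, has $\widetilde O(n/k)$ members, and has slacks at least $s$.

If $s=0$, then (1) gives $\sum_{\mathcal T^U}h(T)\le2\sum_{a\in F}\omega_a$. If $s\ge1$, the expectation of this sum is at most $(4Qs/|F|)\sum_{a\in F}\omega_a$. Inequality (12) forces $|F|\ge|W|\ge s$, so $Qs/|F|\le CL$. By Markov's inequality, $\sum_{T\in\mathcal T}h(T)=\widetilde O(H)$, except with additional probability $0.01$.

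By Lemmas 1 and 2 and Cauchy–Schwarz, the error is $\widetilde O(\alpha^{-1}\sqrt{nH/M})$. Hence $M=\widetilde O(nH/(\alpha\epsilon)^2)$ suffices. By (7), the second round costs $\widetilde O((n/k)^2M)=\widetilde O(H\Lambda)$ queries. ∎
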